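# On the power of a partition-based test of independence relative to the best rank test

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a test of independence for two real random variables with continuous marginals, and compare it, at every alternative, with the best rank test designed for that alternative. The test is built from differences between two empirical distributions, restricted to partitions into statistically equivalent blocks. We first prove a finite-sample bound on the power of all rank tests, valid for every copula, singular or not. It implies that if some rank test on $n$ observations has power exceeding its level by $\tau$, then our test on $N$ observations has both error probabilities at most $N^{-2}$ whenever $N\ge C\tau^{-2}n^{3/2}(\ln N)^{14}$. The same holds against any test that knows the copula but must work for all continuous marginals. We then show that, for large $n$ and $\tau\le 9/10$, every test needs at least $c\tau^{-2}n^{3/2}$ observations for this task. Thus the exponent $3/2$ is optimal.

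*AMS Classification:* 62G10, 62H15.

*Key words and phrases:* independence testing, rank tests, power envelope, partitions, statistically equivalent blocks, consistent testing, quasirandom permutations.

## 1 Introduction

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\ldots$ of a pair of real random variables with unknown law $\mu$. Throughout, the marginals $\mu_1$ and $\mu_2$ are continuous. Nothing else is assumed; in particular, $\mu$ need not have a density. The null hypothesis is

$$\mathcal H_0:\mu=\mu_1\times\mu_2 .$$

The classical distribution-free procedures for this problem are rank tests. Sorting $n$ observations by their first coordinate and recording the ranks of the second gives a permutation $\Pi_n$, which is uniform under $\mathcal H_0$. A rank test, possibly randomized, is a function $\varphi(\Pi_n)\in[0,1]$. Examples are the tests of Spearman and Kendall, and those of Hoeffding [14], Blum, Kiefer and Rosenblatt [5], Bergsma and Dassios [2], Heller et al. [13] and Chatterjee [6]. The largest amount by which the power of a rank test at $\mu$ can exceed its level is

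$$\Delta_n(\mu)=\max_\varphi\big(\mathbf E_\mu\varphi(\Pi_n)-\mathbf E_0\varphi(\Pi_n)\big),$$

the total variation distance between the law of $\Pi_n$ and the uniform law. The maximizing test depends on the unknown $\mu$.

Tests of independence are usually compared along local alternatives, as in Shi, Drton and Han [21], or in the minimax sense over smoothness classes, as in Berrett, Kontoyiannis and Samworth [3] and Kim, Balakrishnan and Wasserman [18]. Such results do not say how much a test can lose at an arbitrary alternative. Relative to the Neyman–Pearson test, the loss is unbounded (see Janssen [17] for this phenomenon, and Remark 2 below). We ask whether one test can detect every dependence that some rank test detects with $n$ observations, using a sample size that depends on $n$ alone, and how large this size must be.

The form of the question is borrowed from Acharya et al. [1]. They studied homogeneity of two discrete distributions, with tests invariant under relabelling of the symbols as the benchmark, and obtained bounds of order $n^{7/6}$ and $n^{3/2}$ up to logarithms. Their problem has no order structure, and we know of no published bound of this kind for rank tests of independence.

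We show that the answer is $n^{3/2}$, up to a logarithmic factor. More precisely, a single test on $N$ observations detects all $\mu$ such that $\Delta_n(\mu)\ge Cn^{3/4}N^{-1/2}(\ln N)^7$ for some $n$. For large $n$, no test improves on this by more than the logarithmic factor and a constant.

Our starting point is the work of Biau and Györfi [4], who test homogeneity through the differences between two empirical measures on the cells of a partition. Gretton and Györfi [11] carried their method over to independence. Biau and Györfi leave open the choice of the partition, and suggest statistically equivalent blocks. We use such blocks at all scales simultaneously, and replace their $L_1$ statistic by a statistic of degree four. Rectangles of all dyadic shapes were used earlier for testing by Diakonikolas, Kane and Peebles [10] and Diakonikolas, Kane and Liu [8].

Let us describe the test. A *system of depth $K$* is a sequence $\mathcal P_0,\ldots,\mathcal P_K$ of partitions of an axis into intervals, where $\mathcal P_0$ is trivial and each interval of $\mathcal P_k$ is the union of two intervals of $\mathcal P_{k+1}$. The intervals of $\mathcal P_k$ have *level* $k$. Take a system $(\mathcal P_k)$ on the first axis and a system $(\mathcal P'_l)$ on the second. For levels $a\le k$ and $b\le l$, intervals $U\in\mathcal P_a$ and $V\in\mathcal P'_b$, and signed measures $\rho,\rho'$, put

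$$\langle\rho,\rho'\rangle^{kl}_{UV}=\sum_{A\in\mathcal P_k,\,A\subset U}\ \sum_{B\in\mathcal P'_l,\,B\subset V}\rho(A\times B)\,\rho'(A\times B).$$

With $\nu=\mu-\mu_1\times\mu_2$, we measure dependence by

$$Q_{abkl}=\sum_{U\in\mathcal P_a}\sum_{V\in\mathcal P'_b}\big(\langle\nu,\nu\rangle^{kl}_{UV}\big)^2 .$$

Given $N$ observations, let $R=\lceil c_1\ln N\rceil$, and let $M=2^\kappa$ be the largest power of 2 with $13RM\le N$. (If there is none, accept $\mathcal H_0$.) Using the first $RM-1$ observations, cut each axis at the order statistics of ranks $R,2R,\ldots,(M-1)R$. Merging these blocks two by two gives a system of depth $\kappa$ on each axis.

From the other observations, form $4R$ groups of size $3M$. In each group, $M$ observations are a sample from $\mu$. The other $2M$ are taken in pairs, and the first coordinate of one with the second coordinate of the other gives a sample of size $M$ from $\mu_1\times\mu_2$. Let $D$ be the difference between the two empirical measures. Four groups, with differences $D_1,\ldots,D_4$, give the unbiased estimate

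$$T_{abkl}=\sum_{U\in\mathcal P_a}\sum_{V\in\mathcal P'_b}\langle D_1,D_2\rangle^{kl}_{UV}\,\langle D_3,D_4\rangle^{kl}_{UV}$$

of $Q_{abkl}$. We obtain $R$ copies of this estimate. The test rejects $\mathcal H_0$ if, for some $0\le a\le k\le\kappa$ and $0\le b\le l\le\kappa$, more than half of the copies exceed $c_2s_{abkl}$, where

$$s_{abkl}=2^{-k-l-(a+b)/2}M^{-2}+M^{-4}. \tag{1}$$

Here $c_1$ and $c_2$ are universal constants. The test depends on the data only through their ranks. Since only occupied cells contribute, its running time is $N$ times a power of $\ln N$.

Section 2 contains the main work, a bound on $\Delta_n(\mu)$ in terms of the $Q_{abkl}$. In Section 3 we deduce the guarantee for the test and its strong consistency. Section 4 shows that the exponent is optimal. The letter $C$ denotes universal constants, not necessarily the same at each occurrence.

## 2 The power envelope of rank tests

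Applying the marginal distribution functions leaves the ranks a.s. unchanged. We may therefore assume that $\mu$ lives on $[0,1]^2$ and has uniform marginals. Then $\nu=\mu-\lambda$, where $\lambda$ is Lebesgue measure. A system on $[0,1]$ is *regular* if every interval of level $k$ has length between $2^{-k-1}$ and $2^{-k+1}$.

**Theorem 1** *Let $\mu$ have uniform marginals, let $n\ge2$, and let $m=4^h$ be the power of 4 with $2n\le m<8n$. Given two regular systems of depth $K\ge 2h$, let $\Psi$ be the maximum of $m^4\,2^{a+b}Q_{abkl}$ over*

$$a,b\in\{0,2,\ldots,2h\},\qquad h+a/2\le k\le K,\qquad h+b/2\le l\le K. \tag{2}$$

*Then*

$$\Delta_n(\mu)\le CK^{13/2}\,\Psi^{1/4}+2n^22^{-K}.$$

The proof expands a likelihood ratio of the ranks over sets of marked observations. Suppose that the rank of a marked observation differs by about $\ell^2$ from the nearest marked rank. Then the ranks locate it, relative to that neighbour, only up to an error of order $\ell/m$. This is the origin of (2). The difficulty is that terms of all orders must be summed, and that the neighbours in the two coordinates are related by an arbitrary permutation. We begin with the inequality that handles this.

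Let $\mathbf I=(I_1,\ldots,I_q)$ be a tuple of intervals from a system, identified with the set $I_1\times\cdots\times I_q$. It is *increasing* if it contains a point with $x_1<\cdots<x_q$. For any tuple, $\mathbf I!$ denotes the product of the factorials of the multiplicities of its entries. A family of increasing $q$-tuples is *chained* if, for every $i$:

- the level of $I_i$ is the same for all members;
- on the family, $I_i$ is constant, or a function of $I_{i-1}$, or a function of $I_{i+1}$.

Sums over $\pi$ run over the permutations of $\{1,\ldots,q\}$, and

$$\operatorname{per}G[\mathbf A,\mathbf B]=\sum_\pi\prod_{i=1}^qG(A_i,B_{\pi(i)}).$$

**Proposition 1** *Let $\Phi(I,J)\ge0$ be defined for all intervals $I$ of the first system and $J$ of the second. Put $\|\Phi\|^2=\sum_{I,J}\Phi(I,J)^2$ and $G(A,B)=\sum_{I\subset A,\,J\subset B}\Phi(I,J)^2$. For chained families $\mathcal X$ and $\mathcal Y$ of $q$-tuples from the two systems, let*

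$$S_\pi=\sum_{\mathbf I\in\mathcal X}\sum_{\mathbf J\in\mathcal Y}\frac1{\sqrt{\mathbf I!\,\mathbf J!}}\prod_{i=1}^q\Phi(I_i,J_{\pi(i)}).$$

*(a) We have $\sum_\pi S_\pi\le16^q\|\Phi\|^q$.*

*(b) If $\mathbf A,\mathbf B$ are tuples of intervals from the two systems such that $\mathbf I\subset\mathbf A$ on $\mathcal X$ and $\mathbf J\subset\mathbf B$ on $\mathcal Y$, then*

$$\sum_\pi S_\pi^2\le16^q\,\frac{\operatorname{per}G[\mathbf A,\mathbf B]}{\sqrt{\mathbf A!\,\mathbf B!}}.$$

**Proof.** For each nonconstant entry of $\mathcal X$, draw an arrow to one neighbour that determines it. Call $\{i,i+1\}$ a *couple* if each points to the other. Couples are disjoint, and following arrows always leads to a couple or a constant entry.

If a set $H$ of indices meets every couple, then the multiset $\{I_i:i\in H\}$ determines $\mathbf I\in\mathcal X$. Indeed, the levels are prescribed, and entries of equal level occur from left to right. So the multiset determines $(I_i)_{i\in H}$, and the arrows give the rest. The same holds for $\mathcal Y$.

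Fix $\pi$. The couples of $\mathcal X$ and the preimages under $\pi$ of the couples of $\mathcal Y$ form two matchings, whose union is bipartite. Choose a bipartition $(H_1,H_2)$, depending on $\pi$. For each $j=1,2$, the set $H_j$ meets all couples of $\mathcal X$, and $\pi(H_j)$ meets all couples of $\mathcal Y$.

Work in the setting of (b). The *table* of $\pi$ is

$$T(A,B)=\#\{i:A_i=A,\ B_{\pi(i)}=B\}.$$

Write $T!=\prod T(A,B)!$ and $G^T=\prod G(A,B)^{T(A,B)}$. Each table that occurs belongs to exactly $\mathbf A!\,\mathbf B!/T!$ permutations. Since either half of the pairs $(I_i,J_{\pi(i)})$ determines $(\mathbf I,\mathbf J)$, the Cauchy–Schwarz inequality gives

$$S_\pi^2\le\prod_{j=1}^2\ \sum_{\mathbf I,\mathbf J}\ \prod_{i\in H_j}\Phi(I_i,J_{\pi(i)})^2\le G^T. \tag{3}$$

We claim that, moreover,

$$\sum_{\pi\text{ with table }T}S_\pi\le16^q\,\frac{\sqrt{G^T\,\mathbf A!\,\mathbf B!}}{T!}. \tag{4}$$

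Classify these $\pi$ according to $H_1$, the set $\pi(H_1)$, and the table $T_1$ of the restriction of $\pi$ to $H_1$. There are at most $8^q$ classes. Fix one, and put $T_2=T-T_1$. Let

$$\alpha_j=\big((A_i,I_i)\big)_{i\in H_j},\qquad\beta_j=\big((B_i,J_i)\big)_{i\in\pi(H_j)},$$

and let $\mathbf A_j,\mathbf B_j$ be the corresponding subtuples of $\mathbf A,\mathbf B$. We have $\mathbf I!\ge\alpha_1!\,\alpha_2!$ and $\mathbf J!\ge\beta_1!\,\beta_2!$. By Cauchy–Schwarz, the class contributes at most $\sqrt{\Sigma_1\Sigma_2}$, where

$$\Sigma_j=\sum_{\pi\text{ in the class}}\ \sum_{\mathbf I,\mathbf J}\frac1{\alpha_j!\,\beta_j!}\prod_{i\in H_j}\Phi(I_i,J_{\pi(i)})^2 .$$

To bound $\Sigma_1$, let $\tilde T$ be the table of the restriction of $\pi$ to $H_1$ with respect to $\alpha_1$ and $\beta_1$. It refines $T_1$, and it determines $(\mathbf I,\mathbf J)$. Given $\tilde T$, there are at most $\alpha_1!\,\beta_1!/\tilde T!$ choices for $\pi$ on $H_1$, and at most $\mathbf A_2!\,\mathbf B_2!/T_2!$ on $H_2$. The multinomial theorem yields

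$$\Sigma_1\le\frac{\mathbf A_2!\,\mathbf B_2!}{T_2!}\sum_{\tilde T}\frac{\Phi^{2\tilde T}}{\tilde T!}\le\frac{\mathbf A_2!\,\mathbf B_2!\;G^{T_1}}{T_1!\,T_2!}.$$

The symmetric bound holds for $\Sigma_2$. As $\mathbf A_1!\,\mathbf A_2!\le\mathbf A!$, $\mathbf B_1!\,\mathbf B_2!\le\mathbf B!$ and $T!\le2^qT_1!\,T_2!$, inequality (4) follows.

Part (a) is (4) with every $A_i$ and $B_i$ equal to the whole axis. For (b), inequalities (3) and (4) give

$$\sum_\pi S_\pi^2\le16^q\sum_T\frac{G^T\sqrt{\mathbf A!\,\mathbf B!}}{T!}=16^q\,\frac{\operatorname{per}G[\mathbf A,\mathbf B]}{\sqrt{\mathbf A!\,\mathbf B!}}.\qquad\blacksquare$$

**Proof of Theorem 1.** Spread the mass of $\mu$ uniformly within each cell of $\mathcal P_K\times\mathcal P'_K$. This preserves the marginals and $\Psi$. The cells of the observations determine $\Pi_n$ unless two observations share an interval of level $K$ in some coordinate. That event has probability at most $2n^22^{-K}$. Hence we may assume that $\nu$ has a density $\theta$ that is constant on these cells, and it suffices to prove

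$$\Delta_n(\mu)^2\le CK^{13}\sqrt\Psi. \tag{5}$$

*Step 1. An orthogonal expansion.* In this step, let $(X_i,Y_i)$, $1\le i\le m$, be independent and uniform on the square, and let $\xi_1,\ldots,\xi_m$ be independent fair signs, independent of the points. Put

$$\Lambda=\prod_{i=1}^m\big(1+\xi_i\theta(X_i,Y_i)\big).$$

Formally, this is the likelihood ratio of a two-sample problem with densities $1\pm\theta$. It may be negative, which does not matter below.

The event $\Omega$ that at least $n$ signs are positive has probability at least $1/2$. On $\Omega$, let $\Pi$ be the permutation formed by the first $n$ points with positive sign. Conditioning on the signs and using $\int\theta=0$, we get, for every rank test $\varphi$,

$$\mathbf E\{(\Lambda-1)\mathbf 1_\Omega\,\varphi(\Pi)\}=\mathbf P\{\Omega\}\big(\mathbf E_\mu\varphi(\Pi_n)-\mathbf E_0\varphi(\Pi_n)\big).$$

Therefore $\Delta_n(\mu)/2$ is at most the $L_2$ norm of $\mathbf E\{\Lambda\mid\text{ranks, signs}\}-1$. Products of distinct sets of signs are orthogonal, so

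$$\Delta_n(\mu)^2\le4\sum_{q=1}^m\binom mq\,\mathbf E\bigg(\mathbf E\Big\{\prod_{i=1}^q\theta(X_i,Y_i)\,\Big|\,\text{ranks}\Big\}\bigg)^2 .$$

Dilate both axes, together with their systems, by the factor $m$. Let $\omega$ be $m^{3/2}$ times the image of $\nu$; it has density $m^{-1/2}\theta(x/m,y/m)$. For $r=(r_1<\cdots<r_q)$, let $f_r$ be the joint density of the order statistics of ranks $r_1,\ldots,r_q$ among $m$ uniform points of $[0,m]$. Define

$$v(r,s,\pi)=\int f_r(x)f_s(y)\prod_{i=1}^q\omega(dx_i,dy_{\pi(i)}).$$

The order statistics are independent of the ranks. Thus the $q$-th term of the sum above equals $\sum_{r,s,\pi}v(r,s,\pi)^2$ times $m^q/(m(m-1)\cdots(m-q+1))$. The last factor is at most $e^q$, whence

$$\Delta_n(\mu)^2\le4\sum_{q=1}^me^q\sum_{r,s,\pi}v(r,s,\pi)^2. \tag{6}$$

*Step 2. Localization.* Fix $q$ and $r$. Set $r_0=0$, $r_{q+1}=m+1$, $x_0=0$ and $x_{q+1}=m$. For the gaps $j=0,\ldots,q$, write

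$$g_j=r_{j+1}-r_j-1,\qquad\sigma_j=\sqrt{g_j+1},\qquad d_j=x_{j+1}-x_j.$$

With $p_g(t)=e^{-t}t^g\mathbf 1_{[t>0]}/g!$, we have

$$f_r(x)=\frac{m!\,e^m}{m^m}\prod_{j=0}^qp_{g_j}(d_j),\qquad\frac{m!\,e^m}{m^m}\le e\sqrt m.$$

Introduce the envelopes

$$F_r^\gamma(x)=\frac{\sqrt m}{\sigma_0\cdots\sigma_q}\,e^{-\gamma Z_r(x)},\qquad Z_r(x)=\sum_{j=0}^q\frac{|d_j-g_j|}{\sigma_j}.$$

Their properties are collected in Lemma 1 at the end of this section. In the rest of the proof, $\gamma=1/8$.

Say that an interval of level $k$ has *size* $m2^{-k}$; its length is within a factor 2 of its size. For $1\le i\le q$, let $\ell_i$ be the largest power of 2 not exceeding $\min(\sigma_{i-1},\sigma_i)$, so that $1\le\ell_i\le\sqrt m$. Partition $[0,m]^q$ into the tuples $\mathbf A$ in which $A_i$ has size $\ell_i$. Only increasing tuples matter. In each of them, fix a point $x_{\mathbf A}$ with increasing coordinates, not depending on $r$.

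On $\mathbf A$, the gap $d_j$ ranges over an interval of length at most $4\sigma_j$. Hence $Z_r$ varies by at most $4(q+1)$ there, and Lemma 1(b) gives

$$\sum_{\mathbf A}F_r^\gamma(x_{\mathbf A})\prod_i\ell_i\le C^q. \tag{7}$$

Let $t^-\ge 0$ and $t^+$ be the ends of the positive part of the range of $d_j$. Almost everywhere on $\mathbf A$,

$$p_{g_j}(d_j)=p_{g_j}(t^-+0)\,\mathbf 1_{[d_j>t^-]}+\int_{t^-}^{t^+}\mathbf 1_{[d_j>t]}\,p'_{g_j}(t)\,dt.$$

By Lemma 1(a), the restriction of $f_r$ to $\mathbf A$ is therefore a signed mixture, of total absolute weight at most $C^qF_r^\gamma(x_{\mathbf A})$, of indicators of sets

$$\mathcal R=\{x\in\mathbf A:\ d_j>t_j\text{ for }0\le j\le q\},\qquad t_j\ge0.$$

We treat $f_s$ in the same way, with the notation $\ell'_i$, $\mathbf B$, $y_{\mathbf B}$ and $\mathcal R'$.

*Step 3. The local estimate.* Let $G$ be as in Proposition 1, with $\Phi(I,J)=|\omega(I\times J)|$. We show that

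$$\sum_\pi\bigg(\int\mathbf 1_{\mathcal R}(x)\mathbf 1_{\mathcal R'}(y)\prod_i\omega(dx_i,dy_{\pi(i)})\bigg)^2\le(CK)^{4q+4}\,\frac{\operatorname{per}G[\mathbf A,\mathbf B]}{\sqrt{\mathbf A!\,\mathbf B!}}. \tag{8}$$

Call a product of two intervals of $\mathcal P_k$ a square of level $k$. For $1\le j<q$, cover the set $\{x_{j+1}-x_j>t_j\}$ by disjoint squares: the maximal squares contained in it, and the squares of level $K$ that meet it without being contained in it. The parent of each of these squares touches the line $x_{j+1}-x_j=t_j$. By regularity, the squares of a given level thus form a bipartite graph of bounded degree on the intervals of that level. Such a graph is a union of boundedly many matchings. So the squares split into at most $CK$ classes, each a matching between intervals of one level.

For $j=0$ and $j=q$, the constraint concerns a single coordinate. It is covered in the same way by at most $CK$ intervals, and we make each interval a class.

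Choose one class for each $j$, in at most $(CK)^{q+1}$ ways. The points of $\mathbf A$ covered by the chosen classes form a disjoint union of tuples $\mathbf I$, where the level of $I_i$ is the largest of the levels of $A_i$ and of the classes for gaps $i-1$ and $i$. The increasing tuples among these form a chained family. Indeed, if the largest level is that of $A_i$ or of a boundary class, then $I_i$ is constant. Otherwise $I_i$ is the partner, in a matching, of the interval of its own level that contains $I_{i-1}$ or $I_{i+1}$.

On such a tuple, $\mathbf 1_{\mathcal R}$ depends only on coordinates whose interval has level $K$, and the density of $\omega$ is constant in those coordinates. Decompose $\mathcal R'$ likewise. The part of the integral in (8) over $\mathbf I\times\mathbf J$ then equals

$$\frac{\operatorname{vol}(\mathcal R\cap\mathbf I)}{\operatorname{vol}(\mathbf I)}\cdot\frac{\operatorname{vol}(\mathcal R'\cap\mathbf J)}{\operatorname{vol}(\mathbf J)}\prod_i\omega(I_i\times J_{\pi(i)}).$$

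All points of $\mathcal R$ and $\mathcal R'$ have increasing coordinates, so the two ratios are at most $1/\mathbf I!$ and $1/\mathbf J!$. Now (8) follows from Proposition 1(b) and the triangle inequality over the $(CK)^{2q+2}$ choices of classes.

Next apply the triangle inequality to the mixtures of Step 2, and then Cauchy–Schwarz with (7). This gives

$$\sum_\pi v(r,s,\pi)^2\le(CK)^{4q+4}\sum_{\mathbf A,\mathbf B}\frac{F_r^\gamma(x_{\mathbf A})}{\sqrt{\mathbf A!}}\,\frac{F_s^\gamma(y_{\mathbf B})}{\sqrt{\mathbf B!}}\,\frac{\operatorname{per}G[\mathbf A,\mathbf B]}{\prod_i\ell_i\ell'_i}, \tag{9}$$

where the sum is over increasing tuples.

*Step 4. Summation over the ranks.* Let $U_i$ be the interval of size $\ell_i^2$ containing $A_i$. The tuple $\mathbf U$ is increasing. In this step, all gaps $d_j$ and $Z_r$ are evaluated at $x_{\mathbf A}$. We first check that

$$\mathbf U!/\mathbf A!\le C^qe^{\gamma Z_r}. \tag{10}$$

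An interval $U$ of size $\ell^2$ that occurs $p$ times contributes to the left-hand side a multinomial coefficient, which is at most $\min(p!,\ell^p)$. This is bounded by a constant if $\ell=1$ or $p\le10$.

Otherwise, consider the gaps to the right of the first $p-1$ of these $p$ points. They are disjoint and lie in $U$, so at least $p-5\ge p/2$ of them have $d_i\le\ell^2/2$. For such a gap, $\sigma_i\ge\ell\ge2$ implies $|d_i-g_i|/\sigma_i\ge\ell/4$. These gaps contribute at least $p\ell/8$ to $Z_r$, and different intervals $U$ use different gaps. Since $\ell^p\le C^pe^{\gamma p\ell/8}$, inequality (10) follows.

For each $i$, let $j(i)\in\{i-1,i\}$ be the adjacent gap with the smaller $\sigma_j$, ties going to the left. Let $i^*\in\{i-1,i+1\}$ be the other end of this gap. The *type* of $r$ is the list $(\ell_i,i^*)_{i\le q}$. There are at most $(2K)^q$ types.

Number the intervals of size $\ell_i^2$ from left to right. Let $z_i$ be the number of $U_i$ minus the number of the interval containing $x_{i^*}$. If $1\le i^*\le q$, then $\ell_{i^*}\le\ell_i$, so the latter interval contains $U_{i^*}$. If $i^*$ is $0$ or $q+1$, it is the first or last interval. Thus $z=(z_1,\ldots,z_q)$ depends only on $\mathbf U$ and the type. Moreover, for a given type and a given $z$, the increasing tuples $\mathbf U$ form a chained family.

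For $j=j(i)$ we have $\sigma_j<2\ell_i$ and $d_j\ge(|z_i|-1)\ell_i^2/2$, so

$$\frac{|d_j-g_j|}{\sigma_j}\ge\frac{d_j}{\sigma_j^2}-1\ge\frac{|z_i|-1}8-1.$$

Each gap is used at most twice, and therefore $Z_r\ge\|z\|_1/16-q$. Together with (10) and Lemma 1(b), this yields

$$\sum_{r\text{ of a given type}}\frac{F_r^\gamma(x_{\mathbf A})}{\sqrt{\mathbf A!}}\le C^q\,\frac{e^{-\gamma\|z\|_1/64}}{\sqrt{\mathbf U!}}\sum_rF_r^{\gamma/4}(x_{\mathbf A})\le C^q\,\frac{e^{-\gamma\|z\|_1/64}}{\sqrt{\mathbf U!}}. \tag{11}$$

The same holds on the second axis, with $\mathbf V$ in place of $\mathbf U$.

*Step 5. Conclusion.* For $U$ of size $\ell^2$ and $V$ of size $\ell'^2$, where $\ell,\ell'\in\{1,2,4,\ldots,2^h\}$, put

$$E(U,V)=\frac1{\ell\ell'}\sum G(A,B),$$

the sum being over $A\subset U$ of size $\ell$ and $B\subset V$ of size $\ell'$. Put $E=0$ for other pairs. The sum of the last fraction in (9) over $\mathbf A\subset\mathbf U$ and $\mathbf B\subset\mathbf V$ is at most $\operatorname{per}E[\mathbf U,\mathbf V]$.

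Sum (9) over $r$ and $s$, using (11). For each pair of types and each pair of vectors $z$, apply Proposition 1(a) with $\Phi=E$. Since $\sum_ze^{-\gamma\|z\|_1/64}\le C^q$, we obtain

$$\sum_{r,s,\pi}v(r,s,\pi)^2\le K^4\big(CK^6\|E\|\big)^q.$$

If $U$ and $V$ as above have levels $a$ and $b$, then

$$E(U,V)=m^2\,2^{(a+b)/2}\sum_{k,l}\langle\nu,\nu\rangle^{kl}_{UV},$$

with $(a,b,k,l)$ as in (2). There are at most $K^2$ pairs $(a,b)$ and at most $K^2$ pairs $(k,l)$, so Minkowski's inequality gives $\|E\|\le K^3\sqrt\Psi$. By (6),

$$\Delta_n(\mu)^2\le4K^4\sum_{q\ge1}\big(CK^9\sqrt\Psi\big)^q.$$

This proves (5) when the ratio of the series is at most $1/2$. Otherwise (5) holds because $\Delta_n(\mu)\le1$. ■

For fixed $n$, it is known that $\Pi_n$ is almost uniform when $\mu$ is almost uniform on rectangles. This belongs to the theory of quasirandom permutations; see Cooper [7] and Král' and Pikhurko [19]. Theorem 1 shows how large $n$ may be.

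**Corollary 1** *Let $\mu$ have uniform marginals, and suppose that $|\nu(A\times B)|\le\varepsilon$ for all intervals $A$ and $B$, where $0<\varepsilon\le1/2$. Then, for all $n\ge2$,*

$$\Delta_n(\mu)\le Cn\sqrt\varepsilon\,\big(\ln(1/\varepsilon)\big)^{13/2}.$$

**Proof.** We may assume $\varepsilon m^2\le1$, as the bound is trivial otherwise. Use the dyadic intervals, with $K=\lceil\log_2(1/\varepsilon)\rceil$. Under (2),

$$\langle\nu,\nu\rangle^{kl}_{UV}\le\varepsilon\,(\mu+\lambda)(U\times V)\le3\varepsilon\,2^{-a-b}.$$

Hence $\Psi\le9m^4\varepsilon^2$, and Theorem 1 applies. ■

**Remark 1.** A permutation of length $L$ defines a measure $\mu$, by spreading mass $1/L$ on each of the corresponding $L$ squares of side $1/L$. For the bit-reversal permutation, $\varepsilon=O(L^{-1}\ln L)$ (Matoušek [20], Section 2.1). So the pattern of $n$ randomly chosen entries is asymptotically uniform in total variation when $n=o(\sqrt L/\ln^7L)$. No permutation of length $L$ has this property for $n\ge3\sqrt L$, because $\binom Ln/n!\le(e^2L/n^2)^n$. ■

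**Lemma 1** *(a) For all integers $g\ge0$ and all $t>0$, with $\sigma=\sqrt{g+1}$,*

$$p_g(t)+\sigma|p'_g(t)|\le C\sigma^{-1}e^{-|t-g|/(8\sigma)}.$$

*(b) For every $\gamma>0$ there is $C_\gamma$ such that, for all $1\le q\le m$,*

$$\max_r\int F_r^\gamma(x)\,dx\le C_\gamma^q\qquad\text{and}\qquad\sup_x\sum_rF_r^\gamma(x)\le C_\gamma^q.$$

**Proof.** Part (a) is clear for $g=0$. For $g\ge1$, put $u=(t-g)/g$ and $w=|t-g|/\sigma$. Then

$$p_g(t)=p_g(g)\,e^{-g(u-\ln(1+u))},\qquad u-\ln(1+u)\ge\min(u^2,|u|)/4.$$

By Stirling's formula, $p_g(t)\le C\sigma^{-1}e^{-w/4}$. As $p'_g(t)=p_{g-1}(t)(g-t)/g$, it follows that $\sigma|p'_g(t)|\le C\sigma^{-1}we^{-w/4}$.

For (b), let $k_g(t)=\sigma^{-1}e^{-\gamma|t-g|/\sigma}$. Its integral is $2/\gamma$. Also $\sum_gk_g(t)\le C_\gamma$ for all real $t$: when $t/2<g<2t$, $\sigma$ is of order $\sqrt{t+1}$, and for the other $g$ we have $|t-g|\ge g/2$.

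Since $\sum_j\sigma_j^2=m+1$, a largest gap satisfies $\sqrt m\,k_{g_j}\le\sqrt{q+1}$. Integrating over the other $q$ differences $d_j$ gives the first bound. For the second, choose the index of a largest gap in $q+1$ ways, and sum freely over the other $g_j$, which determine $r$. ■

## 3 Power and consistency of the test

We now turn to the test defined in the introduction. It involves neither $n$ nor $\mu$.

**Theorem 2** *There are universal constants $c_1,c_2,c_3$ such that the following holds for every $N\ge2$ and every law $\mu$ on $\mathbb R^2$ with continuous marginals.*

*(a) Under $\mathcal H_0$, the test rejects with probability at most $N^{-2}$.*

*(b) If, for some $n\ge2$,*

$$\Delta_n(\mu)\ge c_3\,\frac{n^{3/4}(\ln N)^7}{\sqrt N}, \tag{12}$$

*then the test rejects with probability at least $1-N^{-2}$.*

**Proof.** We may assume that the marginals are uniform. If $M=1$, the systems are trivially regular. For $M\ge2$, the length of each block is distributed as the $R$-th of $RM-1$ uniform order statistics. By Chernoff's bound for the binomial distribution, it falls outside $[1/(2M),2/M]$ with probability at most $Ce^{-R/C}$. If $c_1$ is large, both systems are therefore regular with probability at least $1-N^{-2}/2$. We condition on regular systems.

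By Lemma 2 below and Chebyshev's inequality, we can choose $c_2$ so that, dropping subscripts,

$$\mathbf P\{T>c_2s\}\le1/4\ \text{ if }Q=0,\qquad\mathbf P\{T>c_2s\}\ge3/4\ \text{ if }Q\ge2c_2s.$$

In either case, Hoeffding's inequality shows that the majority vote among the $R$ copies errs with probability at most $e^{-R/8}$. There are at most $N^4$ quadruples of levels, so (a) follows for large $c_1$.

For (b), it is enough to show that $Q_{abkl}\ge2c_2s_{abkl}$ for some quadruple used by the test. Suppose that there is none, and let $m=4^h$ be as in Theorem 1. Since $\Delta_n(\mu)\le1$, condition (12) with $c_3$ large gives

$$M\ge N/(26R)\ge m^{3/2},$$

so that $\kappa\ge3h$. Extend both systems by bisection to depth $K=\lceil3\log_2N\rceil$. They remain regular.

Let $(a,b,k,l)$ satisfy (2). If $k,l\le\kappa$, then (1) gives

$$m^42^{a+b}Q_{abkl}\le2c_2\Big(\frac{m^3}{M^2}+\frac{m^6}{M^4}\Big)\le4c_2\,\frac{m^3}{M^2}.$$

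Otherwise, put $\bar k=\min(k,\kappa)$ and $\bar l=\min(l,\kappa)$. Then $(a,b,\bar k,\bar l)$ satisfies (2), and $\bar k+\bar l\ge\kappa+h$. If a cell $\Gamma$ of $\mathcal P_{\bar k}\times\mathcal P'_{\bar l}$ is divided into cells $\Gamma_i$, the positivity of $\mu$ gives

$$\sum_i\nu(\Gamma_i)^2\le\big(\mu(\Gamma)+\lambda(\Gamma)\big)^2\le2\nu(\Gamma)^2+8\lambda(\Gamma)^2.$$

Consequently,

$$m^42^{a+b}Q_{abkl}\le8m^42^{a+b}Q_{ab\bar k\bar l}+Cm^44^{-\bar k-\bar l}\le C\,\frac{m^3}{M^2}.$$

Thus $\Psi\le Cn^3(\ln N)^2/N^2$. Theorem 1 now yields $\Delta_n(\mu)\le Cn^{3/4}N^{-1/2}(\ln N)^7$, which contradicts (12) when $c_3$ is large. ■

The test is also strongly consistent in the sense of Biau and Györfi [4].

**Corollary 2** *Let $\mu$ have continuous marginals, and apply the test to the first $N$ observations for $N=2,3,\ldots$. Whether or not $\mathcal H_0$ holds, almost surely only finitely many decisions are wrong.*

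**Proof.** The empirical copula is a function of $\Pi_n$ and converges to the copula of $\mu$. So if $\mathcal H_0$ fails, $\Delta_n(\mu)>0$ for some $n$, and (12) holds for all large $N$. In both cases the error probabilities are summable, and the Borel–Cantelli lemma applies. ■

When the marginals are unknown, the comparison extends to competitors that are not rank tests. The proof adapts the Ramsey argument of Diakonikolas, Kane and Nikishkin [9], also used in [8].

**Corollary 3** *Let $\mu$ have continuous marginals, and let $\varphi$ be any test on $n\ge2$ observations. Suppose that, among laws with continuous marginals, $\varphi$ has level at most $\alpha$ at every product law, and power at least $\alpha+\tau$ at every law with the same copula as $\mu$, where $\tau>0$. If*

$$N\ge c_3^2\,\tau^{-2}n^{3/2}(\ln N)^{14},\qquad N\ge2,$$

*then our test rejects at $\mu$ with probability at least $1-N^{-2}$.*

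**Proof.** We show that $\Delta_n(\mu)\ge\tau$, assuming again uniform marginals. Fix an integer $p>n$ and $0<\eta<1/2$. Let the $\zeta_i,\zeta'_i$ be independent and uniform on $[0,1/2]$. For positive integers $u_1<\cdots<u_n<v_1<\cdots<v_n$ and a permutation $\pi$, let $\psi(u,v,\pi)$ be the mean of $\varphi$ at the points $(u_i+\zeta_i,\,v_{\pi(i)}+\zeta'_{\pi(i)})$, presented in random order.

Colour each $2n$-set of integers by the vector $(\psi(u,v,\pi))_\pi$, rounded to precision $\eta$. By Ramsey's theorem, some infinite set of integers has all its $2n$-subsets of one colour. Thus there are $u_1<\cdots<u_p<v_1<\cdots<v_p$ and a rank test $\psi_0$ such that $|\psi-\psi_0(\pi)|\le\eta$ for every choice of $n$ of the $u$'s and $n$ of the $v$'s.

Map $x\in[(i-1)/p,i/p)$ to $u_i+\zeta_i+\eta x$, and map $y$ similarly with the $v_i$ and $\zeta'_i$. These maps are strictly increasing, so they preserve the copula and the continuity of the marginals. With probability at least $1-n^2/p$, the observations lie in distinct intervals in each coordinate. On that event, the rejection probability of $\varphi$ at the transformed sample, averaged over the $\zeta$'s and the order of presentation, is within $(4n+1)\eta$ of $\psi_0(\Pi_n)$. Applying this under $\mu$ and under $\lambda$ gives

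$$\tau\le\Delta_n(\mu)+2(4n+1)\eta+2n^2/p.$$

Let $\eta\to0$ and $p\to\infty$, and apply Theorem 2. ■

**Lemma 2** *For regular systems, write $T,Q,s$ for $T_{abkl},Q_{abkl},s_{abkl}$. Conditionally on the systems,*

$$\mathbf ET=Q\qquad\text{and}\qquad\mathbf{Var}\,T\le Cs^{1/4}\max(s,Q)^{7/4}.$$

**Proof.** The first assertion follows from the independence of $D_1,\ldots,D_4$. Regard $MD_1$ as a vector indexed by the cells $\Gamma$ of $\mathcal P_k\times\mathcal P'_l$. Its mean is $\delta_\Gamma=M\nu(\Gamma)$. In the positive semidefinite order, its covariance matrix is at most the diagonal matrix with entries

$$w_\Gamma=M(\mu+\lambda)(\Gamma)\le8u+|\delta_\Gamma|,\qquad u=M2^{-k-l}.$$

Since $T$ is linear in each $D_i$, its second moment is a quadratic form in the fourth tensor power of the second moment matrix of $D_1$. Tensor powers preserve the order of positive semidefinite matrices. For an upper bound, we may therefore compute as if the coordinates were independent, with means $\delta_\Gamma$ and variances $w_\Gamma$.

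For a rectangle $W$ of $\mathcal P_a\times\mathcal P'_b$, put

$$e_W=\sum_{\Gamma\subset W}\delta_\Gamma^2,\qquad v_W=\sum_{\Gamma\subset W}(w_\Gamma^2+2w_\Gamma\delta_\Gamma^2).$$

Let $\bar Q=M^4Q=\sum_We_W^2$, $\bar s=M^4s$ and $v=(\sum_Wv_W^2)^{1/2}$. Then

$$\mathbf{Var}(M^4T)\le\sum_W(v_W^2+2v_We_W^2)\le v^2+2v\bar Q.$$

Each $W$ contains $p=2^{k+l-a-b}$ cells, and $\bar s=2^{(a+b)/2}pu^2+1\ge\max(u^2,1)$. Hence $v_W\le C(pu^2+\bar s^{1/2}e_W+e_W^{3/2})$, and

$$v\le C\big(\bar s+(\bar s\bar Q)^{1/2}+\bar Q^{3/4}\big)\le C\bar s^{1/4}\max(\bar s,\bar Q)^{3/4}.$$

Substituting this bound and dividing by $M^8$ completes the proof. ■

## 4 Optimality of the exponent

The lower bound holds even for tests that know the marginals, and for bounded densities. It combines the random-sign alternatives of Ingster [16] with an approximation by linear rank statistics in the manner of Hájek [12].

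**Theorem 3** *There are universal constants $c_4>0$ and $n_0$ with the following property. Let $n\ge n_0$, $0<\tau\le9/10$ and $N\le c_4\tau^{-2}n^{3/2}$. For every test $\varphi$ on $N$ observations, there is a law $\mu$ on $[0,1]^2$, with uniform marginals and a density between $1/2$ and $3/2$, such that*

$$\Delta_n(\mu)\ge\tau\qquad\text{and}\qquad\mathbf E_\mu\varphi\le\mathbf E_\lambda\varphi+1/10.$$

**Proof.** Divide the unit square into $p^2$ equal squares, where $p=\lfloor\eta_0\sqrt n\rfloor$ and $\eta_0$ is a small constant. For $\xi\in\{-1,1\}^{p^2}$, let $\theta_\xi$ equal $\xi_j$ on the lower left and upper right quarters of the $j$-th square, and $-\xi_j$ on the other two. Let $\mu_\xi$ have density $1+t\theta_\xi/\sqrt n$, where

$$t=8\tau\ \text{ if }\tau\le1/64,\qquad t=20\ \text{ otherwise}.$$

Its marginals are uniform, and its density is in the stated range for large $n$.

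We first show that $\Delta_n(\mu_\xi)\ge\tau$ for every $\xi$. Let $W_0=n^{-1/2}\sum_{i\le n}\theta_\xi(X_i,Y_i)$, and let $W$ be the rank statistic

$$n^{-1/2}\sum_{i=1}^n\theta_\xi\Big(\frac i{n+1},\frac{\Pi_n(i)}{n+1}\Big)$$

minus its null mean. Work under $\lambda$, and condition on the order statistics. The conditional mean of $W_0-W$ is $n^{-3/2}\sum_{i,j}\theta_\xi(X_i,Y_j)$. Its terms are orthogonal, so its second moment is $1/n$. By the variance formula for permutation statistics (Hoeffding [15]), the conditional variance is at most

$$\frac1{n(n-1)}\sum_{i,j}\bigg(\theta_\xi(X_{(i)},Y_{(j)})-\theta_\xi\Big(\frac i{n+1},\frac j{n+1}\Big)\bigg)^2.$$

A term vanishes unless a multiple of $1/(2p)$ lies between $X_{(i)}$ and $i/(n+1)$, or between $Y_{(j)}$ and $j/(n+1)$. Let $\rho_i$ be the distance from $i/(n+1)$ to these multiples. By Chebyshev's inequality, the expected number of such $i$ is at most $\sum_i\min\big(1,(n\rho_i^2)^{-1}\big)\le Cp\sqrt n$. Thus

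$$\eta:=\mathbf E_\lambda(W-W_0)^2\le C\eta_0+1/n,$$

which is as small as we wish when $\eta_0$ is small and $n_0$ is large. Let $L$ be the likelihood ratio of $n$ observations from $\mu_\xi$ with respect to $\lambda$.

Suppose that $t=20$. The variable $W_0$ has mean $0$ under $\lambda$, mean $20$ under $\mu_\xi$, and variance at most 1 under both. Also $\mathbf E_\lambda L^2\le e^{400}$. By the Chebyshev and Cauchy–Schwarz inequalities, the error probabilities of the rank test $\mathbf 1_{[W>10]}$ add up to at most

$$2/25+\eta/25+(e^{400}\eta/25)^{1/2}.$$

This is below $1/10$ for small $\eta$.

Suppose that $t=8\tau\le1/8$. Then $\mathbf E_\lambda(L-1-tW_0)^2\le e^{t^2}-1-t^2\le t^4$. Under $\lambda$, $W_0$ is a normalized sum of fair signs, so $\mathbf E_\lambda|W_0|\ge1/\sqrt3$. For small $\eta$,

$$\mathbf E_\lambda\{W_0\mathbf 1_{[W>0]}\}\ge\tfrac12\mathbf E_\lambda|W_0|-\mathbf E_\lambda|W-W_0|\ge1/4.$$

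Hence $\Delta_n(\mu_\xi)\ge\mathbf E_\lambda\{(L-1)\mathbf 1_{[W>0]}\}\ge t/4-t^2\ge\tau$.

Finally, let $\xi$ and $\xi'$ be independent and uniform. The likelihood ratio of $N$ observations from the mixture over $\xi$ has second moment

$$\mathbf E\Big(1+\frac{t^2}{np^2}\sum_j\xi_j\xi'_j\Big)^N\le\exp\Big(\frac{N^2t^4}{2n^2p^2}\Big).$$

Since $t\le1280\tau$, this is at most $1+1/25$ when $c_4$ is small. The mixture is then within total variation distance $1/10$ of $\lambda^N$. So $\mathbf E_{\mu_\xi}\varphi\le\mathbf E_\lambda\varphi+1/10$ for at least one $\xi$. ■

**Remark 2.** Keep $n$ and $t=20$ fixed in this construction, and let $p\to\infty$. The test based on $W_0$, which knows both the copula and the marginals, still succeeds with $n$ observations. The last display shows that no test of bounded sample size detects all of these alternatives. Thus, in Corollary 3, the competitor cannot also be allowed to know the marginals. ■

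We have not tried to optimize the constants or the power of $\ln N$ in Theorem 2, and we do not know whether any logarithmic factor is needed at a fixed level and power. The restriction to two real coordinates is used in Proposition 1, through the fact that a union of two matchings is bipartite. The optimal exponent for the mutual independence of three or more variables is not determined here.

## References

[1] Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., Pan, S. and Suresh, A. (2012). Competitive classification and closeness testing, *Proc. 25th Conference on Learning Theory*, PMLR 23, pp. 22.1–22.18.

[2] Bergsma, W. and Dassios, A. (2014). A consistent test of independence based on a sign covariance related to Kendall's tau, *Bernoulli*, 20, pp. 1006–1028.

[3] Berrett, T. B., Kontoyiannis, I. and Samworth, R. J. (2021). Optimal rates for independence testing via $U$-statistic permutation tests, *Ann. Statist.*, 49, pp. 2457–2490.

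[4] Biau, G. and Györfi, L. (2005). On the asymptotic properties of a nonparametric $L_1$-test statistic of homogeneity, *IEEE Trans. Inform. Theory*, 51, pp. 3965–3973.

[5] Blum, J. R., Kiefer, J. and Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function, *Ann. Math. Statist.*, 32, pp. 485–498.

[6] Chatterjee, S. (2021). A new coefficient of correlation, *J. Amer. Statist. Assoc.*, 116, pp. 2009–2022.

[7] Cooper, J. N. (2004). Quasirandom permutations, *J. Combin. Theory Ser. A*, 106, pp. 123–143.

[8] Diakonikolas, I., Kane, D. M. and Liu, S. (2023). Testing closeness of multivariate distributions via Ramsey theory, arXiv:2311.13154.

[9] Diakonikolas, I., Kane, D. M. and Nikishkin, V. (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions, arXiv:1508.05538.

[10] Diakonikolas, I., Kane, D. M. and Peebles, J. (2018). Testing identity of multidimensional histograms, arXiv:1804.03636.

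[11] Gretton, A. and Györfi, L. (2010). Consistent nonparametric tests of independence, *J. Mach. Learn. Res.*, 11, pp. 1391–1423.

[12] Hájek, J. (1961). Some extensions of the Wald–Wolfowitz–Noether theorem, *Ann. Math. Statist.*, 32, pp. 506–523.

[13] Heller, R., Heller, Y., Kaufman, S., Brill, B. and Gorfine, M. (2016). Consistent distribution-free $K$-sample and independence tests for univariate random variables, *J. Mach. Learn. Res.*, 17(29), pp. 1–54.

[14] Hoeffding, W. (1948). A non-parametric test of independence, *Ann. Math. Statist.*, 19, pp. 546–557.

[15] Hoeffding, W. (1951). A combinatorial central limit theorem, *Ann. Math. Statist.*, 22, pp. 558–566.

[16] Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics, *Theory Probab. Appl.*, 31, pp. 333–337.

[17] Janssen, A. (2000). Global power functions of goodness of fit tests, *Ann. Statist.*, 28, pp. 239–253.

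[18] Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests, *Ann. Statist.*, 50, pp. 225–251.

[19] Král', D. and Pikhurko, O. (2013). Quasirandom permutations are characterized by 4-point densities, *Geom. Funct. Anal.*, 23, pp. 570–579.

[20] Matoušek, J. (1999). *Geometric Discrepancy: An Illustrated Guide*, Springer-Verlag, Berlin.

[21] Shi, H., Drton, M. and Han, F. (2022). On the power of Chatterjee's rank correlation, *Biometrika*, 109, pp. 317–333.
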